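# Almost global target formation on the circle with bounded monotone couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monotone couplings with infinite barriers can lock agents on the circle into a prescribed formation, but only from one cell cut out by the barriers. We show how to remove the barriers. For a rooted directed graph, pairwise distinct intrinsic frequencies, and prescribed attractive or repulsive types, every formation that monotone couplings can maintain is reached exponentially from almost every initial state under suitable bounded monotone couplings. On undirected networks, their amplitude can be arbitrarily close to the smallest possible. If the graph is connected and undirected, the types are free, the frequencies are not all equal, and no target phase difference between neighbors is $0$ or $\pi$, we also construct odd couplings with barriers on any chosen set of edges and the largest basin those barriers permit.

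## I. INTRODUCTION

Consensus algorithms on the line converge because the interval spanned by the agents shrinks [1]. On the circle this argument is only local, and cycles in the communication graph can support unwanted stable configurations [2]. For identical agents on an undirected graph, these can be destabilized by couplings that decrease outside a short arc [2], [3]. Almost global or global synchronization of heterogeneous agents has been obtained with additional controller states [4], on oriented acyclic graphs and some extensions [5], and with hybrid couplings on trees [6]. Prescribed phase patterns can be stabilized locally by tuning a Kuramoto network [7]. We ask whether static, bounded, monotone couplings can steer heterogeneous agents to a given formation from almost every initial state.

Monotone design on the circle grew out of differential positivity [8], [9]. The closest result is Theorem 3 of Mostajeran, Lee, Van Goffrier and Sepulchre [10]. On a connected undirected graph with frequencies not all equal, it realizes any formation with no phase difference $0$ or $\pi$ between neighbors, by making each edge attractive or repulsive and equipping it with a barrier. The couplings are unbounded, and the target attracts only its own cell. That cell has full measure for a tree, but is exponentially small for a complete graph (Proposition 1 below). The node-wise law of [11] allows directed graphs and several patterns, and also relies on barriers that partition the torus. Finite couplings do not by themselves help: on a homogeneous ring, an increasing coupling with a finite jump still conserves the winding number for almost every initial state [12]. Relaxing the barriers, and understanding the resulting discontinuities, are left open in [10].

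We address both questions. Theorem 1 shows that, on a rooted graph with pairwise distinct frequencies and prescribed types, a formation can be made almost globally attracting by bounded monotone couplings if and only if its steady-state equation is solvable. Theorem 2 extends [10, Theorem 3], under the same hypotheses, from barriers on every edge to barriers on an arbitrary set of edges, including none. Section II collects background. Section III studies the dynamics with and without barriers. Section IV contains the two design theorems, followed by examples that show their limits.

## II. LINEAR CONSENSUS AND MONOTONE COUPLINGS

### A. Linear consensus with disturbances

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a directed graph without loops on $N\ge2$ agents. An arc $(i,j)$ means that $i$ measures $j$, and $\mathcal N_i=\{j:(i,j)\in\mathcal E\}$. A *root* is an agent to which every agent has a directed path, and $\mathcal G$ is *rooted* if it has one. Write $\operatorname{osc}z=\max_i z_i-\min_i z_i$.

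Let $r$ be a root and consider
$$\dot z_i=\sum_{j\in\mathcal N_i}a_{ij}(t)(z_j-z_i)+d_i(t),\qquad |d_i|\le\nu, \tag{1}$$
where the $a_{ij}\ge0$ are continuous, $\sum_j a_{ij}\le M$, and $a_{ij}\ge a>0$ for $i\ne r$. We recall the standard estimate (cf. [1])
$$\operatorname{osc}z(t)\le\min\{1,Ce^{-\lambda t}\}\operatorname{osc}z(0)+C\nu, \tag{2}$$
with $C,\lambda>0$ depending only on $N,M,a$. Indeed, the transition matrices are stochastic. Over a unit time interval, the $(i,r)$ entry is at least $e^{-M}a^k/k!$, where $k$ is the length of a shortest path from $i$ to $r$. Thus $\operatorname{osc}$ contracts by a fixed factor per unit time, and variation of constants gives (2).

### B. Coupling functions

A *coupling function* is a $C^2$ function $f$ on $(-\pi,\pi)$ with $f(0)=0$ and $f'>0$. It is a *barrier* if $f(x)\to\pm\infty$ as $x\to\pm\pi$. We call it *bounded* if it extends to a $C^2$ function on $[-\pi,\pi]$. As a function on the circle, it then has one downward jump.

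Each arc has a *type*: $s_{ij}=0$ (attractive) or $s_{ij}=\pi$ (repulsive). Let $x_{ij}(\theta)\in(-\pi,\pi]$ represent $\theta_j-\theta_i-s_{ij}$ modulo $2\pi$. The network is *undirected* if the reverse of every arc is present and has the same type. In that case $x_{ji}=-x_{ij}$ whenever $x_{ij}\neq\pi$.

The barrier functions of $x_{ij}$ are the couplings of the design problem in [10, Sec. IV]. The analysis in [10, Sec. III] also assumes oddness, to which we return in Sections IV-A and IV-B.

## III. PHASE LOCKING WITH AND WITHOUT BARRIERS

The agents evolve on the torus $\mathbb T^N$ by
$$\dot\theta_i=F_i(\theta):=\omega_i+\sum_{j\in\mathcal N_i}f_{ij}(x_{ij}(\theta)). \tag{3}$$
The field is defined outside $\Sigma=\{\theta:x_{ij}(\theta)=\pi\text{ for some arc}\}$. A *$\nu$-solution* is a locally absolutely continuous curve that never meets a barrier and, for almost every $t$, satisfies $\theta(t)\notin\Sigma$ and $\dot\theta=F(\theta)+d$ with $\|d\|_\infty\le\nu$. A *solution* is a $0$-solution.

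Fix a target $\theta^*$ with $\delta_{ij}:=x_{ij}(\theta^*)\ne\pi$ on all arcs. It rotates rigidly at frequency $\bar\omega$ exactly when
$$b_i:=\bar\omega-\omega_i=\sum_{j\in\mathcal N_i}f_{ij}(\delta_{ij}),\qquad i\in\mathcal N. \tag{4}$$
A *design* is a family of coupling functions, one on each arc, that satisfies (4). Let $D(\theta)$ be the length of the shortest circular arc containing all the points $\theta_i-\theta_i^*$, and put $\ell=\pi-\max|\delta_{ij}|$.

**Lemma 1.** *Consider a design on a graph with root $r$, where the functions $f_{rj}$ are allowed to be merely nondecreasing. There are $C,\lambda>0$ such that, for all sufficiently small $\nu\ge0$, every $\nu$-solution with $D(\theta(0))\le\ell/2$ satisfies*
$$D(\theta(t))\le\min\{1,Ce^{-\lambda t}\}D(\theta(0))+C\nu .$$

*Proof.* Lift $z_i=\theta_i-\theta_i^*-\bar\omega t$ to $\mathbb R$ so that $\operatorname{osc}z(0)=D(\theta(0))$. While $\operatorname{osc}z\le3\ell/4$, we have $D=\operatorname{osc}z$ and $x_{ij}=\delta_{ij}+z_j-z_i$, with $|x_{ij}|\le\pi-\ell/4$. By (4), $z$ then solves (1) with
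$$a_{ij}=\int_0^1f_{ij}'\big(\delta_{ij}+u(z_j-z_i)\big)\,du .$$
If $C\nu<\ell/4$, estimate (2) prevents $\operatorname{osc}z$ from reaching $3\ell/4$, so it holds for all time. ∎

### A. Crossing the discontinuities

Without barriers, trajectories can reach $\Sigma$. The next lemma shows that almost none of them stall or slide there.

**Lemma 2.** *Suppose every coupling is bounded or a barrier, and let $\Omega$ be the complement of the barriers in $\mathbb T^N$. From almost every initial state, (3) has a unique maximal solution, which is also its only Filippov solution in $\Omega$. It meets $\Sigma$ at isolated times, and it is defined for all $t\ge0$ if it remains in a compact subset of $\Omega$.*

*Proof.* The set $\Sigma$ is a finite union of flat hypersurfaces $\theta_j-\theta_i=c$. Let $\Sigma_2$ be the union of their pairwise intersections, which has codimension two. At a point of $(\Sigma\setminus\Sigma_2)\cap\Omega$, let $v^-$ and $v^+$ be the limits of the normal velocity $F_j-F_i$ from the sides $\theta_j-\theta_i<c$ and $\theta_j-\theta_i>c$. Because the couplings jump downward, $v^+>v^-$.

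A trajectory arriving at such a point with nonzero normal velocity therefore crosses immediately and leaves with greater normal speed. Its continuation is unique, also in the Filippov sense [13]. The crossing multiplies the Jacobian determinant of the flow by the ratio of outgoing to incoming normal speed, which exceeds one.

Follow each $\theta\notin\Sigma$ through such crossings up to a maximal time $\tau(\theta)$. The resulting flow maps are injective, since no point of $\Sigma\setminus\Sigma_2$ can be reached transversally from both sides. Fix $T>0$ and a compact set $Q\subset\Omega$. Let $Z$ be the set of initial states with $\tau\le T$ whose trajectories stay in $Q$. It suffices to show that $Z$ is null.

On $Q\setminus\Sigma$ we have $\operatorname{div}F\ge-L$ for some $L$. If $t_A(\theta)$ denotes the time spent in a set $A$ before $\tau(\theta)$, a change of variables gives
$$\int_Z t_A(\theta)\,d\theta\le Te^{LT}\operatorname{vol}A .$$
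The $\rho$-neighborhoods $A_\rho$ of $\Sigma$ and $A'_\rho$ of $\Sigma_2$ have volumes $O(\rho)$ and $O(\rho^2)$. By Fatou's lemma, almost every $\theta\in Z$ satisfies
$$\liminf_{\rho\to0}t_{A_\rho}/\rho<\infty,\qquad \liminf_{\rho\to0}t_{A'_\rho}/\rho=0. \tag{5}$$

A trajectory from $Z$ has bounded speed, so it has a limit at time $\tau$, and this limit lies in $\Sigma$. If it lies in $\Sigma_2$, the second condition in (5) fails. Otherwise, either $v^+>0$ or $v^-<0$ near the limit, so nearby crossings can occur in only one direction. The trajectory thus ends on one side of $\Sigma$. By maximality of $\tau$, its normal velocity tends to zero, and the first condition in (5) fails. Hence $Z$ is null. ∎

### B. Measuring the cell of the target

Suppose the network is undirected, with barriers in both directions on a set $\mathcal B$ of edges. The *cell* $\Omega_{\mathcal B}$ is the connected component of $\theta^*$ in $\{\theta:x_e(\theta)\ne\pi\text{ for all }e\in\mathcal B\}$. Only states in this cell can converge to the target. Around any consistently oriented cycle in $\mathcal B$,
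$$\sum_e(x_e-\delta_e)=0\quad\text{on }\Omega_{\mathcal B}, \tag{6}$$
because the sum is continuous there, lies in $2\pi\mathbb Z$, and vanishes at $\theta^*$.

**Proposition 1.** *If $\mathcal B$ is a forest, $\Omega_{\mathcal B}$ has full measure. If $\mathcal B$ contains $k$ vertex-disjoint cycles, it occupies at most a fraction $(3/4)^k$ of $\mathbb T^N$.*

*Proof.* For a forest, the complement of the barriers is homeomorphic to $(-\pi,\pi)^{|\mathcal B|}\times\mathbb T^{N-|\mathcal B|}$, which is connected. For a cycle of length $n\ge3$, (6) confines $x_1+\dots+x_{n-1}$ to a fixed interval of length $2\pi$. When $\theta$ is uniform, these variables are independent and uniform on $(-\pi,\pi)$. Conditioning on all but two of them bounds the probability by $3/4$. Vertex-disjoint cycles give independent events. ∎

With barriers on every edge of a complete graph, the target therefore attracts at most a fraction $(3/4)^{\lfloor N/3\rfloor}$ of the initial states.

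## IV. SHAPING ALMOST GLOBAL CONVERGENCE

We are given the graph, the frequencies, the types and the target. We seek a bounded design and constants $C,\lambda>0$ such that
$$D(\theta(t))\le Ce^{-\lambda t}D(\theta(0))\quad\text{for every solution and all }t\ge0. \tag{7}$$
By Lemma 2, this gives convergence from almost every initial state, with uniform constants.

Since $f_{ij}(\delta_{ij})$ has the sign of $\delta_{ij}$, equation (4) leads to the following condition, whose first alternative appears in [10].

> **(S)** For each agent $i$, either $b_i\delta_{ij}>0$ for some $j\in\mathcal N_i$, or $b_i=0$ and $\delta_{ij}=0$ for all $j\in\mathcal N_i$.

For distinct frequencies, nothing more is needed.

**Theorem 1.** *Let $\mathcal G$ be rooted and let $\omega_1,\dots,\omega_N$ be pairwise distinct. Fix the types and a target with $\delta_{ij}\ne\pi$ on every arc. The following are equivalent.*

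*(a) Equation (4) holds for some $\bar\omega$ and some coupling functions.*

*(b) Condition (S) holds for some $\bar\omega$.*

*(c) Some bounded design satisfies (7).*

*In (c), $\bar\omega$ can be any frequency satisfying (S), and the slopes $f'_{ij}(\delta_{ij})$ can be any prescribed positive numbers. If the network is undirected, then for any $\varepsilon>0$ we can also require*
$$\sum_{j\in\mathcal N_i}\sup|f_{ij}|<|\bar\omega-\omega_i|+\varepsilon,\qquad i\in\mathcal N. \tag{8}$$

By (4), the left side of (8) is at least $|\bar\omega-\omega_i|$ for every design, so the bound is optimal.

We build the design on subnetworks and then join them, keeping the value of $\ell$ from the whole network. Call a bounded design on a rooted subnetwork *capturing* if there are $\nu,T>0$ such that every $\nu$-solution on $[0,\infty)$ reaches $\{D\le\ell/2\}$ by time $T$. Here $D$ involves only the agents of the subnetwork. We use two consequences, both of which allow the couplings of one root to be merely nondecreasing.

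- **(P1)** A design on the same agents, possibly with more arcs, is capturing if its field is uniformly close enough to that of a capturing design. Indeed, if the fields differ by at most $\nu/2$, its $\nu/2$-solutions are $\nu$-solutions of the original design.
- **(P2)** For a capturing design and any $\rho>0$, there are $\nu,T>0$ such that every $\nu$-solution has $D\le\rho$ and $|\dot\theta_i-\bar\omega|\le\rho$ for all $i$ and almost every $t\ge T$. This follows from Lemma 1 and (4).

The basic estimate concerns a single phase difference.

**Lemma 3.** *Let $f$ be a bounded coupling function, $-\pi<x^-<x^+<\pi$, and $\eta>0$. Suppose a locally absolutely continuous curve on the circle satisfies, for almost every $t\geq 0$,*
$$x\ne\pi,\qquad \dot x=v(t)-f(x),\qquad f(x^-)+\eta\le v(t)\le f(x^+)-\eta .$$
*Then $x(t)\in[x^-,x^+]$ for all $t\ge2\pi/\eta$.*

*Proof.* Let $V$ vanish on $[x^-,x^+]$, equal $1$ at $\pm\pi$, and be affine on the two remaining intervals. It is Lipschitz on the circle. At almost every time at which $V(x(t))>0$, its derivative is at most $-\eta/2\pi$. ∎

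Prescribed types can force us to use cycles. We handle a cycle by restricting one agent to a range of speeds that all the others can match while staying near their target separations.

**Lemma 4.** *Consider a directed cycle of $n\ge2$ agents in which $i$ measures $i-1$ modulo $n$. Write $x_i,\delta_i,f_i$ for the data on that arc. If the $\omega_i$ are pairwise distinct and $b_i\delta_i>0$ for all $i$, there is a capturing design. If all $b_i$ have the same sign, it can be chosen to satisfy (8).*

*Proof.* After reflecting the circle if necessary, some $b_i$ is positive. Relabel cyclically so that $b_1$ is the smallest positive one. The interval $J=[\omega_1,\bar\omega]$ then contains no $\omega_i$ with $i\ge2$. Let $J_k$ be its closed $k\eta$-neighborhood, with $\eta>0$ so small that $J_{3n}$ has the same property. Choose $\rho>0$ with $\rho<\min|\delta_i|$ and $n\rho\le\ell/2$.

Choose $f_1$ with $f_1(\delta_1)=b_1$ and values in $[-\eta,b_1+\eta]$. For $i\ge2$, the interval $J_{3i}-\omega_i$ contains $b_i$ in its interior and excludes zero, so all its elements have the sign of $\delta_i$. We can therefore choose a bounded coupling function with
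$$f_i(\delta_i)=b_i,\qquad f_i([\delta_i-\rho,\delta_i+\rho])=J_{3i}-\omega_i,$$
and with $\sup|f_i|\le\max_{v\in J_{3i}}|v-\omega_i|+\eta$.

Along an $\eta$-solution, $\dot\theta_1\in J_2\subset J_4$. Let $i\ge2$ and suppose that $\dot\theta_{i-1}\in J_{3i-2}$ from some time on. Then
$$\dot x_i=v-f_i(x_i),\qquad v=\dot\theta_{i-1}-\omega_i-d_i\in J_{3i-1}-\omega_i .$$
By Lemma 3, after a further time $2\pi/\eta$ we have $|x_i-\delta_i|\le\rho$, and hence $\dot\theta_i\in J_{3i+1}$. Induction gives $D\le(n-1)\rho\le\ell/2$ by time $2\pi n/\eta$.

If all $b_i>0$, then $\sup|f_i|\le b_i+(3n+1)\eta$, which gives (8) for small $\eta$. ∎

Now assume (S). For each $i$ with $b_i\ne0$, choose a *parent* $p(i)\in\mathcal N_i$ with $b_i\delta_{ip(i)}>0$. All subnetworks below contain the parent arcs of their agents. To *insert* a further arc $(i,j)$ with small gain $\kappa>0$ means to set $f_{ij}(x)=\kappa x$ and, if $i$ has a parent, to multiply $f_{ip(i)}$ by
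$$1-\kappa\delta_{ij}/f_{ip(i)}(\delta_{ip(i)}).$$
If $i$ has no parent, then $\delta_{ij}=0$. In both cases insertion preserves (4) and changes the field uniformly by $O(\kappa)$.

**Lemma 5.** *Let $A$ and $A'$ be disjoint rooted subnetworks with capturing designs. Let $(i,j)\in\mathcal E$, where $i$ is a root of $A$ and $j\in A'$. Then their union together with $(i,j)$ is rooted and has a capturing design. The new coupling and the changes to the old ones can be arbitrarily small in the uniform norm.*

*Proof.* Every root of $A'$ is a root of the union.

We first free agent $i$ from its neighbors near the target. Replace each existing $f_{ik}$ by $f_{ik}\circ\phi_k$, where $\phi_k$ is smooth and nondecreasing, equals $\delta_{ik}$ within distance $\rho$ of $\delta_{ik}$, and is the identity beyond distance $2\rho$. For small $\rho\le\ell/6$, the values at $0$ and $\delta_{ik}$ are unchanged, and $A$ remains capturing by (P1). By (P2), there is $\nu>0$ such that its $\nu$-solutions satisfy $D_A\le\rho$ after a fixed time.

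Insert $(i,j)$ with a gain $\kappa$ that changes the field by at most $\nu/2$. Consider a $\nu'$-solution of the joint system with $\nu'\le\nu/2$. Its restriction to $A$ is a $\nu$-solution of the flattened design. After a fixed time, the old couplings of $i$ are therefore constant along it, and
$$\dot\theta_i=\bar\omega+\kappa(x_{ij}-\delta_{ij})+d_i .$$
Its restriction to $A'$ is a $\nu'$-solution of $A'$. For small $\nu'$, (P2) gives $D_{A'}\le\rho$ and $|\dot\theta_j-\bar\omega-d_i|\le\kappa\rho/2$ after a fixed time. Lemma 3 with $f(x)=\kappa x$ then gives $|x_{ij}-\delta_{ij}|\le\rho$. Thus $D\le3\rho\le\ell/2$ within a uniformly bounded time.

It remains to restore strict monotonicity. Take a convex combination of these couplings with those obtained by the same insertion without flattening. Both families satisfy (4). If the second has a sufficiently small positive weight, all derivatives are positive and (P1) applies. ∎

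*Proof of Theorem 1.* Clearly (c) implies (a). Assume (a). Every agent with $b_i\ne0$ satisfies (S), and at most one agent has $b_i=0$. If that agent violates (S), then by (4) its $\delta_{ij}$ take both signs, so a small change of $\bar\omega$ makes (S) hold at every agent. This proves (b).

Now fix $\bar\omega$ satisfying (S) and choose parents. Each component of the graph of parent arcs has a *core*, which is either a directed cycle or a single agent without a parent. Every other agent of the component has a path to the core. We call these components *blocks*.

In the undirected case we make one adjustment. A core cycle on which $b$ takes both signs contains an agent $i$ with $b_ib_j<0$, where $j=p(i)$. Reset $p(j)=i$, which is allowed because $\delta_{ji}=-\delta_{ij}$. The core becomes the pair $\{i,j\}$, and $x=x_{ij}$ obeys
$$\dot x=\omega_j-\omega_i-\big(f_{ij}(x)-f_{ji}(-x)\big).$$
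The expression in parentheses is a bounded coupling function, and by (4) it equals $\omega_j-\omega_i$ at $\delta_{ij}$. By Lemma 3, every bounded design on this pair is capturing.

Lemma 4 treats the other core cycles, and a single agent is trivially capturing. Attach the remaining agents of each block one at a time, parents first, using any bounded coupling with $f_{ip(i)}(\delta_{ip(i)})=b_i$. By (P2), the part already built approaches its target, and the parent's speed approaches $\bar\omega$, to any desired accuracy when the disturbance is small. Lemma 3 then shows that the enlarged design is capturing. In the undirected case, all these choices can satisfy (8).

Next, insert with small gains all missing arcs of $\mathcal G$ that have both ends in the same block. The blocks remain capturing by (P1). If there are several blocks, fix a root $r$ of $\mathcal G$ and a block $A$ not containing $r$. Follow a path from a root of $A$ to $r$, and let $(i,j)$ be its first arc leaving $A$. Since $A$ now contains all its internal arcs, $i$ is a root of $A$. Lemma 5 merges $A$ with the block of $j$. Repeating these two operations, in a manner reminiscent of the branching algorithm of [14], gives a capturing design on all of $\mathcal G$.

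Finally, compose each $f_{ij}$ with a smooth increasing diffeomorphism that fixes $0$ and $\delta_{ij}$, is the identity outside a small neighborhood of $\delta_{ij}$, and produces the prescribed slope there. By (P1), the design is still capturing. All changes made after the blocks were first built are arbitrarily small in the uniform norm, so they preserve the strict inequalities (8).

A solution with $D(\theta(0))\le\ell/2$ satisfies (7) by Lemma 1. Any other solution reaches this set within a fixed time, and $D\le2\pi$ until then. Enlarging $C$ gives (7) for all solutions. ∎

### A. Keeping a prescribed set of barriers

Barriers may be wanted on some edges and not on others. When the types are free, as in [10, Theorem 3], any selection is possible, and two odd prototypes suffice.

**Theorem 2.** *Let $\mathcal G$ be connected and undirected, with $\theta_j^*-\theta_i^*\not\equiv0,\pi \pmod{2\pi}$ on every edge. Let $\bar\omega\in(\min_i\omega_i,\max_i\omega_i)$ differ from every $\omega_i$. For any set $\mathcal B$ of edges and any $\varepsilon>0$, there are edge types, a number $K>0$, and gains $\alpha_{ij}>0$ such that*
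$$f_{ij}=\alpha_{ij}\psi_{ij},\qquad \psi_{ij}(x)=\begin{cases}\tan(x/2),&\{i,j\}\in\mathcal B,\\ \tanh(Kx),&\{i,j\}\notin\mathcal B,\end{cases}$$
*is a design for which almost every state in $\Omega_{\mathcal B}$ converges exponentially to the target. It satisfies (8) with the sum restricted to edges outside $\mathcal B$. If $\mathcal B=\emptyset$, it satisfies (7).*

*Proof.* Choose a spanning tree $\mathcal T$ containing a maximal forest of $\mathcal B$. Then every cycle of $\mathcal H=\mathcal T\cup\mathcal B$ lies in $\mathcal B$. The tree has an edge $\{r,r'\}$ with $b_r>0>b_{r'}$. Put $p(r)=r'$ and $p(r')=r$. For every other agent, let $p(i)$ be the next vertex on its tree path to this edge. Let $n_i$ be the tree distance from $i$ to $\{r,r'\}$.

Changing the type of an edge reverses the sign of $\delta_{ij}$. As in [10], we can therefore choose types with $b_i\delta_{ip(i)}>0$ for every $i$. The types off $\mathcal T$ are arbitrary. Fix $K$ so large that
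$$|b_i|/\tanh(K|\delta_{ij}|)<|b_i|+\varepsilon\quad\text{on every arc}. \tag{9}$$

*The gains.* We will choose $\mu>0$ small, and then $\kappa>0$ much smaller. Put $m_i=c\mu^{n_i}$ on the side of $\mathcal T$ containing $r$ and $m_i=c'\mu^{n_i}$ on the side containing $r'$. Choose $c,c'$ so that $\sum m_ib_i$ equals $1$ on the first side and $-1$ on the second. Both constants are positive for small $\mu$.

Set $\alpha_{ij}=w_{ij}/m_i$, where $w_{ij}=w_{ji}$ and $w_{ij}=\kappa$ off $\mathcal T$. Equation (4) asks that the antisymmetric flow $w_{ij}\psi_{ij}(\delta_{ij})$ have divergence $m_ib_i$ at each $i$. Since $\sum m_ib_i=0$, this determines the flow on $\mathcal T$. Summing over the side of the edge $\{i,p(i)\}$ that contains $i$ gives
$$w_{ip(i)}\psi_{ip(i)}(\delta_{ip(i)})=m_i\big(b_i+O(\mu)\big)+O(\kappa).$$
Thus, for fixed small $\mu$, the tree weights have positive limits as $\kappa\to0$.

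Every tree neighbor $k\ne p(i)$ of $i$ has $p(k)=i$ and $m_k=\mu m_i$. Hence, as $\kappa\to0$ and then $\mu\to0$, we have $f_{ip(i)}(\delta_{ip(i)})\to b_i$, while all other $f_{ij}(\delta_{ij})$ tend to zero. Together with (9), this gives the amplitude bound.

*A Lyapunov function.* Put $h_{ij}=w_{ij}\big(\psi_{ij}(x_{ij})-\psi_{ij}(\delta_{ij})\big)=-h_{ji}$, so that
$$m_i(\dot\theta_i-\bar\omega)=\sum_{j\in\mathcal N_i}h_{ij}.$$
Orient each $e\in\mathcal H$ and define
$$V_e(x)=w_e\int_{\delta_e}^x\gamma_e(u)\big(\psi_e(u)-\psi_e(\delta_e)\big)\,du,\qquad W=\sum_{e\in\mathcal H}V_e(x_e).$$
Here $\gamma_e=1$ for $e\in\mathcal B$. For $e\in\mathcal T\setminus\mathcal B$, it takes one positive value on each side of $\delta_e$, chosen so that $V_e(\pi)=V_e(-\pi)$. These values depend only on $K$ and $\delta_e$. Let $\gamma_0>0$ be the least value of any $\gamma_e$. The function $W$ is nonnegative and locally Lipschitz on $\Omega_{\mathcal B}$, including across the jumps. Its sublevel sets are compact, because $V_e$ diverges at a barrier.

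Let $g$ be the flow on $\mathcal T$ with the same divergence as $h|_{\mathcal H}$. Their difference is a circulation on $\mathcal H$, so it is supported on $\mathcal B$, where $\gamma_e=1$. Writing $\gamma_{ij}$ for $\gamma_e(x_e)$ and summing over tree neighbors $j$, we obtain $\partial W/\partial\theta_i=-\sum_j\gamma_{ij}g_{ij}$. Edges outside $\mathcal H$ contribute $O(\kappa)$ to $\sum_j h_{ij}$, and $W$ is invariant under common rotations. Therefore, off $\Sigma$,
$$\dot W=-\sum_i\frac1{m_i}\Big(\sum_j\gamma_{ij}g_{ij}\Big)\Big(\sum_jg_{ij}+O(\kappa)\Big).$$
Put $q_i=g_{ip(i)}/\sqrt{m_i}$. For a tree neighbor $k\ne p(i)$ of $i$, we have $|g_{ik}|/\sqrt{m_i}=\sqrt\mu\,|q_k|$. It follows that
$$\dot W\le-(\gamma_0-C_1\sqrt\mu)\,|q|^2+C_2(\mu)\,\kappa|q|, \tag{10}$$
with $C_1$ independent of $\mu$ and $\kappa$. Fix $\mu$ small enough that also $C_1\sqrt\mu\le\gamma_0/2$.

*Convergence.* Put $y_e=x_e-\delta_e$. By (6), $y$ is orthogonal to circulations on $\mathcal B$. Since $h_ey_e\ge0$ and each $\psi_e'$ is bounded away from zero,
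$$\sum_{e\in\mathcal T}g_ey_e=\sum_{e\in\mathcal H}h_ey_e\ge c_1\sum_{e\in\mathcal T}y_e^2,$$
where $c_1>0$ is independent of small $\kappa$. Also $D\le\sum_{e\in\mathcal T}|y_e|$. By the Cauchy–Schwarz inequality, $|q|$ has a positive lower bound wherever $D\ge\ell/2$, again independent of small $\kappa$. For small $\kappa$, (10) then gives $\dot W\le-c_2<0$ there.

A solution from $\Omega_{\mathcal B}$ therefore stays in a compact sublevel set of $W$ until it enters $\{D\le\ell/2\}$, which takes time at most $W(\theta(0))/c_2$. Lemmas 1 and 2 give global existence and exponential convergence for almost every initial state. If $\mathcal B=\emptyset$, then $W$ is bounded, so the entry time is uniform and (7) follows. ∎

Taking $\mathcal B$ to be the whole edge set recovers [10, Theorem 3]. Combining Theorem 2 with Proposition 1 determines which barriers are compatible with almost global convergence.

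**Corollary 1.** *Under the hypotheses of Theorem 2, there is an almost globally convergent design with barriers on $\mathcal B$ and bounded couplings on all other edges if and only if $\mathcal B$ is a forest.*

### B. Examples

Consider an attractive directed ring of $N\ge3$ agents with the evenly spaced target $\delta_i=2\pi/N$. Condition (S) holds exactly when $\bar\omega>\max_i\omega_i$, and at such a frequency no arc can be discarded. For distinct $\omega_i$, Theorem 1 makes this formation almost globally attracting. The same ring shows two limits of the theorem.

*Distinctness cannot simply be dropped.* If all $\omega_i$ are equal, (S) still holds. However, the in-phase state is phase locked for every choice of couplings. Lemma 1, applied to that state, gives it an open basin.

*Oddness cannot be required at a prescribed $\bar\omega$.* Take distinct $b_i\in[1,2)$ and any odd design. The range of $f_i$ contains $[-b_i,b_i]$, so $x_i(c)=f_i^{-1}(b_i-c)$ is defined for $0\le c\le2$. The sum $\sum_i x_i(c)$ equals $2\pi$ at $c=0$ and is negative at $c=2$. Where it vanishes, the $x_i(c)$ define a second formation, locked at frequency $\bar\omega-c$. This formation also has an open basin by Lemma 1.

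Theorem 2 requires that the frequencies not all be equal, as does the proof of [10, Theorem 3]. This assumption cannot be omitted. For two agents, $f_{12}(\delta_{12})$ and $f_{21}(\delta_{21})$ have opposite signs, so (4) has no solution when $\omega_1=\omega_2$.

## V. CONCLUSION

On rooted graphs with pairwise distinct frequencies, the sign condition needed to maintain a formation also suffices to reach it from almost everywhere with bounded monotone couplings. On undirected networks this costs arbitrarily little additional amplitude. In the setting of [10], barriers can be kept on any set of edges, and they rule out almost global convergence exactly when that set contains a cycle.

The constructions use knowledge of the whole network and may assign very small amplitudes to many arcs, and we have not estimated the resulting convergence times. Quantitative designs, and an exact criterion for repeated frequencies with prescribed types, remain open.
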